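# THE QUANTIFIER COST OF CONVEX TANGENT CONES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A tangent cone is usually specified by a string of quantifiers, and the convex ones tend to have long strings. In [**13**], Ward traced the properties of a tangent cone to the individual quantifiers in its definition and proved that certain lists of properties are incompatible. This paper takes up the converse problem for convexity: which quantifiers does a convex tangent cone have to use?

All our sets are closed subsets of Euclidean spaces and contain the origin. A *tangent cone* is a rule $A$ assigning to each such set $C$ a cone $A(C)$, regarded as an approximation of $C$ at $0$. We write $B(y,\varepsilon)$ for an open ball.

*Definition* 1.1. (a) The *contingent cone* of $C$ is

$$K(C):=\{y:\forall\varepsilon>0,\ \forall\lambda>0,\ \exists t\in(0,\lambda),\ \exists y'\in B(y,\varepsilon),\ ty'\in C\}.$$

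(b) The *Clarke tangent cone* of $C$ is

$$T(C):=\{y:\forall\varepsilon>0,\ \exists\delta>0,\ \forall x'\in C\cap B(0,\delta),\ \forall t\in(0,\delta),\ \exists y'\in B(y,\varepsilon),\ x'+ty'\in C\}.$$

(c) The set $C$ is *regular* if $T(C)=K(C)$.

The cone $T$ is convex and lies in $K$, which need not be convex. Several other convex cones between $T$ and $K$ are known [**6**, **11**, **12**]. One is the recession cone

$$K^\infty(C):=\{y:K(C)+y\subset K(C)\}.$$

Ward gave a pattern of quantifiers that is sufficient for convexity [**13**, Theorem 3.15] and tested the eighteen cones of the principal series one by one. This leaves open whether a definition of some other kind could produce a convex cone between $T$ and $K$ that is as simple as $K$. We prove two lower bounds that apply to every such cone, however it is defined. The Clarke cone attains both.

(i) Let $C$ be given by quadratic equations with integer coefficients, the dimension being part of the input. For every convex $A$ with $T\subset A\subset K$, deciding whether $y\in A(C)$ is hard, under conjunctive reductions, for the class $\forall\exists\mathbf R$ of universal-existential problems over the reals (Theorem 4.1). For $T$ the problem is $\forall\exists\mathbf R$-complete, whereas for $K$ it lies in $\exists\mathbf R$. Thus the alternation "$\forall x',\exists y'$" cannot be removed efficiently unless the real polynomial hierarchy collapses.

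(ii) Let $C$ range over the compact subsets of $\mathbf R^n$ containing $0$, where $n\geq3$. For every convex $A\subset K$ that agrees with $K$ on $C^1$ curves, there is a vector $y$ for which $\{C:y\in A(C)\}$ is not a $G_{\delta\sigma}$ set (Theorem 5.2). For $T$ these sets are $F_{\sigma\delta}$, and for $K$ they are $G_\delta$. Thus the alternation "$\forall\varepsilon,\exists\delta,\forall$" cannot be removed either, and here no complexity hypothesis is involved.

The construction behind (i) also shows that, for sets given by quadratic equations, testing regularity is $\forall\exists\mathbf R$-complete. Testing Clarke or Mordukhovich stationarity of a linear objective on such sets is $\exists\forall\mathbf R$-complete.

The nearest earlier hardness results known to us lie at the level of NP and coNP. Murty and Kabadi [**5**] treated local minimality, and Tian and So [**9**] treated Fréchet and Clarke stationarity of piecewise affine functions. Topological and metric properties of semialgebraic sets were placed in the real hierarchy in [**2**, **3**, **8**], from which we take our complete problems and our method for upper bounds. We know of no earlier bound covering all convex cones between $T$ and $K$ at once.

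Section 2 collects the upper bounds. Section 3 contains the main construction, which is applied in Section 4. Section 5 deals with compact sets. The computational results are gathered in Table 6.1. Throughout, "cl" and "co" denote closure and convex hull, and $^\circ$ denotes the polar cone.

**2. Counting quantifiers.** We recall the notation of [**13**]. The cone $k$ arises from $K$ on replacing "$\forall\lambda,\exists t$" by "$\exists\lambda,\forall t$". The cone $T^*$ arises from $T$ on replacing "$\forall t\in(0,\delta)$" by "$\forall\lambda>0,\exists t\in(0,\lambda)$". For each of these four cones $A$, one obtains $RA$ by requiring $y'=y$, and $IA$ by replacing "$\forall\varepsilon,\dots,\exists y'$" with "$\exists\varepsilon,\dots,\forall y'$". The resulting twelve cones are the members of the principal series that lie in $K$. For closed sets,

$$T^*=T,\qquad RT^*=RT,\qquad IT^*=IT; \tag{2.1}$$

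see [**10**], [**7**, Theorem 6.26] and [**13**, Section 2].

*Definition* 2.1. A *description* is a formula built with "and" and "or" from inequalities $p\geq0$. Each $p$ is an integer polynomial, written as a sum of monomials with exponents in unary. A *quadratic variety* is a set containing $0$ that is described by a system of equations of degree at most two. The *membership problem* for $A$ asks, given a description of $C$ and a rational vector $y$, whether $y\in A(C)$.

A problem belongs to $\exists\mathbf R$, $\forall\mathbf R$, $\forall\exists\mathbf R$ or $\exists\forall\mathbf R$ if it has a polynomial-time many-one reduction to the truth of prenex sentences over $\mathbf R$ with the indicated blocks of quantifiers. The separations $\exists\mathbf R\neq\forall\mathbf R$ and $\forall\exists\mathbf R\neq\exists\forall\mathbf R$ are expected but unproved.

A *conjunctive reduction* computes in polynomial time a list of instances, all of which are positive exactly when the input is positive. The four classes are closed under such reductions, because sentences with the same pattern of blocks can be conjoined after renaming variables. Unqualified hardness statements refer to many-one reductions.

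THEOREM 2.2 [**8**, Corollary 1.3 and Proposition 2.6]. (a) *It is $\forall\exists\mathbf R$-complete to decide sentences*

$$\forall u\in[-1,1]^n,\ \exists v\in[-1,1]^m,\ \varphi(u,v), \tag{2.2}$$

*where $\varphi$ is a description. Without the variables $u$, the problem is $\exists\mathbf R$-complete.*

(b) *It is $\exists\mathbf R$-complete to decide whether an integer polynomial of degree at most $9$ takes a negative value.*

We may and do assume that the polynomials in (2.2) have degree at most two. Indeed, if $\varphi$ has length $\ell$, its subterms are bounded by $2^\ell$ on the cube, so each subterm divided by $2^\ell$ can be named by a further existential variable. We denote by $\varphi^*(s,u,v)$ the description in which each $p(u,v)$ is replaced by the quadratic form $s^2p(u/s,v/s)$.

Following [**2**], we write $H\varepsilon$ for "for all sufficiently small $\varepsilon>0$". The next lemma says that a fixed number of leading quantifiers of this kind cost nothing. The method is that of [**2**, **3**, **8**].

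LEMMA 2.3. *Fix $r$ and a nonempty pattern of quantifier blocks. From a prenex formula $\Psi(\varepsilon_1,\dots,\varepsilon_r)$ with this pattern, one can compute in polynomial time a sentence with the same pattern that is equivalent to $H\varepsilon_1\cdots H\varepsilon_r\Psi$.*

*Proof.* The formula $\Theta(\varepsilon_1):=H\varepsilon_2\cdots H\varepsilon_r\Psi$ has a bounded number of blocks. By quantifier elimination [**1**, Theorem 14.16], it is equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have at most $2^q$ bits, where $q$ is polynomial in the length of $\Psi$. By Cauchy's root bound, these signs are constant on $(0,\eta]$, where $\eta:=2^{-2^{q+1}}$. Hence $H\varepsilon_1\Theta$ is equivalent to $\Theta(\eta)$.

Now $\eta=z_{q+1}$ in the unique solution of $2z_0=1$, $z_{i+1}=z_i^2$. By uniqueness, the variables $z_i$ may be added to the first block of $\Psi$, whatever its type. Performing this step $r$ times proves the lemma.

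PROPOSITION 2.4. *The following hold for sets given by descriptions.*

(a) *Membership in $Rk=RK$ is decidable in polynomial time.*

(b) *Membership in $k=K$ and in $\operatorname{cl\,co}K$ is $\exists\mathbf R$-complete.*

(c) *Membership in $Ik=IK$, in $RT$ and in $IT$ is $\forall\mathbf R$-complete.*

(d) *Membership in $T$, membership in $K^\infty$, convexity of $K(C)$ and regularity of $C$ all lie in $\forall\exists\mathbf R$.*

*Proof.* A semialgebraic set of positive numbers that accumulates at $0$ contains an interval $(0,\lambda)$. This gives the three equalities of cones. For (a), the sign of $p(ty)$ for small $t>0$ is read off from its lowest nonzero coefficient.

For the other parts, put

$$K_\delta:=\{z:tz\in C\text{ for some }t\in(0,\delta)\},$$

so that $K(C)=\bigcap_\delta\operatorname{cl}K_\delta$. The condition $z\in K_\delta$ is existential.

(b) We have $y\in K(C)$ if and only if $H\varepsilon,\ \exists z\in K_\varepsilon,\ |y-z|<\varepsilon$. If $C\subset\mathbf R^n$, Carathéodory's theorem and compactness show that $y\in\operatorname{cl\,co}K(C)$ if and only if

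$$H\varepsilon\,H\eta\,H\delta,\ \exists z_1,\dots,z_n\in K_\delta\cap B(0,1/\eta),\ \Big|y-\sum z_i\Big|<\varepsilon. \tag{2.3}$$

Lemma 2.3 gives the upper bounds. For hardness, take a sentence $\exists v\in[-1,1]^m,\varphi(v)$ and let

$$C:=\{(s,v):s\geq0,\ |v_j|\leq s^2\text{ for all }j,\ \varphi^*(s^2,v)\}.$$

If the sentence is false, $C=\{0\}$. If $v$ is a solution, $C$ contains $(s,s^2v)$ for all $s\geq0$, so $(1,0)\in K(C)$.

(c) Each of the three definitions can be written as one quantifier $H$ followed by universal quantifiers. For hardness, take $g$ of degree at most $9$. The polynomial $G(s,v):=s^{20}g(v/s^2)$ vanishes when $s=0$. Let $C:=\{G\geq0\}$ and $y:=(1,0)$. If $g\geq0$, then $C$ is the whole space and $y$ lies in all three cones. If $g(v)<0$, then $(0,s^2v)\in C$ and $(s,s^2v)\notin C$ for all $s>0$, so $y$ lies in none of them.

(d) The definition of $T$ has the form $H\varepsilon\,H\delta\,\forall\exists$. Let $Z:=K_\delta\cap B(0,1/\varepsilon)$. The other three properties are equivalent to $H\varepsilon\,H\delta$ followed, respectively, by

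$$\forall z\in Z,\ \exists z'\in K_\varepsilon,\ |z+y-z'|<\varepsilon;$$

$$\forall z_1,z_2\in Z,\ \exists z'\in K_\varepsilon,\ |z_1+z_2-z'|<\varepsilon;$$

$$\forall z\in Z,\ \forall x'\in C\cap B(0,\delta),\ \forall t\in(0,\delta),\ \exists y'\in B(z,\varepsilon),\ x'+ty'\in C.$$

Sufficiency follows by approximating vectors of $K(C)$ from $Z$ and letting $\varepsilon\to0$. For necessity, fix $\varepsilon$. By compactness there is a finite set $F\subset K(C)$ such that, for small $\delta$, each point of $Z$ is within $\varepsilon/3$ of $F$. It is then enough to apply the property in question to the points of $F$. Lemma 2.3 completes the proof.

**3. Varieties with a prescribed contingent cone.** A lower bound for all convex cones calls for sets on which every such cone gives the same answer. From a sentence (2.2) we will build a set $C$ and a subspace $L$ such that $T(C)=K(C)=L$ if the sentence is true, while $K(C)$ is a proper subset of $L$ if it is false.

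It is easy to control $K(C)$ by storing a witness $v$ for $u$ in some very small extra coordinates. The difficulty lies with $T(C)$, since a witness need not be able to follow $u$ continuously. We therefore store two weighted witnesses, as in a topological join. Each may lag behind the moving point by an amount that grows as weight passes from the older witness to the newer. When the older one has no weight left, it can be replaced without moving any coordinate.

Let $W\subset\mathbf R^d\times\mathbf R^m$ be a nonempty closed cone such that, for some constant $M$, $|b|\leq M|a|$ for all $(a,b)\in W$. Its projection $Q$ onto $\mathbf R^d$ is then a closed cone. Define $S(W)$ to be the set of points $(x,\mu_0,\mu_1,a_0,b_0,a_1,b_1)$, with $x\in\mathbf R^d$, such that

$$\mu_0,\mu_1\geq0,\qquad\mu_0+\mu_1=|x|^4,\qquad(a_0,b_0),(a_1,b_1)\in W, \tag{3.1}$$

and such that, for $(i,j)=(0,1)$ or $(i,j)=(1,0)$,

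$$|\mu_jx-a_j|^2\leq\mu_j^3\quad\text{and}\quad|\mu_ix-a_i|^2\leq\mu_i^2(\mu_i+2\mu_j). \tag{3.2}$$

This set is closed and contains $0$.

THEOREM 3.1. *We have $K(S(W))=Q\times\{0\}$. If $Q=\mathbf R^d$, then also $T(S(W))=\mathbf R^d\times\{0\}$.*

*Proof.* Write $S:=S(W)$. At every point of $S$, (3.1) and (3.2) give

$$|\mu_lx-a_l|\leq\sqrt2\,\mu_l|x|^2\qquad(l=0,1). \tag{3.3}$$

In particular, $\mu_l=0$ forces $(a_l,b_l)=0$. If $|x|\leq1$, then $|(a_l,b_l)|\leq3(1+M)\mu_l$. Thus all coordinates other than $x$ are $O(|x|^4)$, and the origin is the only point of $S$ with $x=0$.

If $x\neq0$, some $\mu_l$ is positive, and (3.3) places $x$ within $\sqrt2|x|^2$ of $a_l/\mu_l\in Q$. Therefore $K(S)\subset Q\times\{0\}$. Conversely, if $(x,b)\in W$, the choice

$$\mu_0=|x|^4,\qquad(a_0,b_0)=\mu_0(x,b),\qquad\mu_1=0,\qquad(a_1,b_1)=0$$

gives a point of $S$. Applying this to $(tx,tb)$ as $t\to0^+$ shows that $(x,0)\in K(S)$. This proves the first assertion.

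Now suppose $Q=\mathbf R^d$ and fix a unit vector $y\in\mathbf R^d$. Let $P$ be a point of $S$ with $0<|x|\leq1$. We construct a smooth path that starts at $P$, stays in $S$ for small $t\geq0$, and has initial velocity $(y,0)+O(|x|^2)$, uniformly in $P$.

First, we may assume that (3.2) holds with $\mu_i>0$. For suppose it holds with $\mu_i=0$. Then $a_i=0$ and $\mu_j>0$. With the indices exchanged, (3.2) reads $0\leq0$ and $|\mu_jx-a_j|^2\leq\mu_j^3$, both of which are true.

Next choose $(\alpha_l,\beta_l)\in W$ with $(a_l,b_l)=\mu_l(\alpha_l,\beta_l)$ for $l=0,1$. This determines $(\alpha_l,\beta_l)$ when $\mu_l>0$. If $\mu_j=0$, we use $Q=\mathbf R^d$ to choose it with $\alpha_j=x$. In all cases $|x-\alpha_l|\leq\sqrt2|x|^2$. Define

$$x(t):=x+ty,\qquad\mu_j(t):=\mu_j+7|x|^2t,\qquad\mu_i(t):=|x(t)|^4-\mu_j(t),$$

$$(a_l(t),b_l(t)):=\mu_l(t)(\alpha_l,\beta_l)\qquad(l=0,1).$$

This path starts at $P$. Since $\mu_i>0$, it satisfies (3.1) for small $t\geq0$. It satisfies (3.2) provided that

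$$|x(t)-\alpha_j|^2\leq\mu_j(t)\quad\text{and}\quad|x(t)-\alpha_i|^2\leq|x(t)|^4+\mu_j(t). \tag{3.4}$$

Both inequalities hold at $t=0$. There the left sides have derivatives at most $2\sqrt2|x|^2$, and the right sides have derivatives at least $7|x|^2-4|x|^3\geq3|x|^2$. As $2\sqrt2<3$, (3.4) holds for small $t\geq0$. Finally, $|\mu_l'(0)|\leq11|x|^2$ and $|(\alpha_l,\beta_l)|\leq3(1+M)$, so the velocity is as claimed.

At the remaining point $P=0$, we already know that $(y,0)\in K(S)$. Together these facts give $(y,0)\in T^*(S)$. By (2.1), $(y,0)\in T(S)$, and the second assertion follows because $T\subset K$.

We next remove the inequalities and disjunctions. The usual slack equation $z^2=g$ is unsuitable, since $\sqrt g$ is not Lipschitzian. We use $z^2=g^3$ instead.

LEMMA 3.2. *Let $S\subset\mathbf R^n$ have a description all of whose polynomials vanish at $0$. One can compute in polynomial time a quadratic variety $C\subset\mathbf R^n\times\mathbf R^r$ with*

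$$K(C)=K(S)\times\{0\}\quad\text{and}\quad T(C)=T(S)\times\{0\}.$$

*Proof.* Call a function *flat* if it vanishes at $0$ and its Lipschitz constant on $B(0,\delta)$ tends to $0$ with $\delta$. If $g$ and $h$ vanish at $0$ and are locally Lipschitzian, then $gh$ and $|g|^{3/2}$ are flat. Minima and maxima of flat functions are flat.

In the description of $S$, replace each inequality $p\geq0$ by the function $p^3$, "and" by min, and "or" by max. This produces a function $G$ with $S=\{G\geq0\}$. We introduce new variables by three rules, in which $g$ and $h$ are linear forms in the variables already present.

(1) A product is named by the equation $w=gh$.

(2) An inequality $g\geq0$ is imposed by the equations $w=g^2$ and $z^2=gw$. They are solvable exactly when $g\geq0$, and then $z=\pm|g|^{3/2}$.

(3) A minimum is named by $(w-g)(w-h)=0$ together with $g-w\geq0$ and $h-w\geq0$, imposed by (2). For a maximum the two inequalities are reversed.

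Use (1) to name all monomials of degree at least two that occur, and then each $p^2$ and $p^3$. Use (3) to name $G$, and (2) to impose $G\geq0$. The resulting quadratic system has polynomial size. Its solution set $C$ is the union of finitely many graphs $\{(x,F(x)):x\in S\}$, one for each choice of signs in (2), and every $F$ is flat.

The formula for $K(C)$ is now immediate, and it implies $T(C)\subset\mathbf R^n\times\{0\}$. If $x'$ and $x'+ty'$ lie in $S$, the points above them on any one graph differ by $t(y',o(1))$ as $x'\to0$ and $t\to0^+$ with $y'$ bounded. Hence $y\in T(S)$ implies $(y,0)\in T(C)$. The converse follows by lifting $x'$ to one of the graphs and projecting back.

THEOREM 3.3. *From a sentence* (2.2) *one can compute in polynomial time a quadratic variety $C$, a coordinate subspace $L\supset K(C)$ and a unit coordinate vector $e\in K(C)$ with the following properties.*

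(a) *If the sentence is true, then $T(C)=K(C)=L$.*

(b) *If it is false, there is $z\in K(C)$ with $\langle e,z\rangle=0$ and $z+e\notin K(C)$, near which $K(C)$ coincides with $\{y\in L:\langle e,y\rangle\leq0\}$.*

*Proof.* We may assume $n\geq1$. Let $d:=n+2$ and write points of $\mathbf R^d$ as $(s,u,\sigma)$. Let $W$ consist of the points $((s,u,\sigma),v)$ satisfying at least one of these conditions:

(1) $|u_i|\leq s$ and $|v_j|\leq s$ for all $i,j$, and $\varphi^*(s,u,v)$ holds;

(2) $v=0$, and either $\sigma\leq0$ or $|u_i|\geq s$ for some $i$.

Then $W$ is a closed cone on which $|v|\leq\sqrt m\,|s|$, and it has a description by linear and quadratic forms.

Let $U$ be the set of $u\in(-1,1)^n$ for which no $v\in[-1,1]^m$ satisfies $\varphi(u,v)$. The points of $[-1,1]^n$ that do have such a $v$ form a compact set. Hence $U$ is open, and it is empty exactly when the sentence is true. The projection $Q$ of $W$ satisfies

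$$\mathbf R^d\setminus Q=\{(s,u,\sigma):s>0,\ u/s\in U,\ \sigma>0\}. \tag{3.5}$$

The set $S(W)$ has a description of polynomial size, by polynomials of degree at most four that vanish at $0$. Let $C$ be the variety obtained from it by Lemma 3.2. Identify $\mathbf R^d$ with $L:=\mathbf R^d\times\{0\}$, and let $e:=(0,0,1)\in Q$. By Theorem 3.1, $K(C)=Q$ and (a) holds. If the sentence is false, choose $u\in U$. By (3.5), the vector $z:=(1,u,0)$ has the properties in (b).

**4. Impossibility theorems for quadratic varieties.** Ward's first impossibility theorem [**13**, Theorem 4.1] says that, in dimension greater than one, a convex subcone of $K$ that recognizes subspaces cannot share the isotonicity of $K$. Under a stronger normalization, we show that it cannot share the logical simplicity of $K$ unless complexity classes collapse.

THEOREM 4.1. *Let $A$ be a tangent cone that satisfies the following conditions on quadratic varieties in every dimension*:

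(1) *$A(C)$ is convex.*

(2) $A(C)\subset K(C)$.

(3) *$A(C)=K(C)$ whenever $C$ is regular and $K(C)$ is a subspace.*

*Then the membership problem for $A$ on quadratic varieties is $\forall\exists\mathbf R$-hard under conjunctive reductions. It lies in neither $\exists\mathbf R$ nor $\forall\mathbf R$ unless $\exists\mathbf R=\forall\mathbf R$, and it does not lie in $\exists\forall\mathbf R$ unless $\forall\exists\mathbf R=\exists\forall\mathbf R$. In particular, this applies to every convex $A$ with $T\subset A\subset K$.*

*Proof.* Given a sentence (2.2), take $C$ and $L$ from Theorem 3.3, and let $e_1,\dots,e_d$ be the coordinate vectors spanning $L$. If the sentence is true, (3) gives $A(C)=L$, so all the vectors $\pm e_i$ lie in $A(C)$. Conversely, if they all lie in $A(C)$, then (1) and (2) give $L\subset A(C)\subset K(C)$. By Theorem 3.3(b), the sentence is then true. This is the required reduction.

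If the membership problem lay in one of the three classes named, that class would contain $\forall\exists\mathbf R$. It would then contain its own complementary class, and so equal it.

None of the three conditions can be omitted. By Proposition 2.4:

(a) $K$ satisfies (2) and (3), and its membership problem is in $\exists\mathbf R$.

(b) $\operatorname{cl\,co}K$ satisfies (1) and (3), and its membership problem is in $\exists\mathbf R$.

(c) $RT$ satisfies (1) and (2), and its membership problem is in $\forall\mathbf R$.

The class $\forall\exists\mathbf R$ is also best possible, as the next result shows.

THEOREM 4.2. *The following problems are $\forall\exists\mathbf R$-complete, both for quadratic varieties and for all sets given by descriptions*:

(a) *membership in $T(C)$*;

(b) *membership in $K^\infty(C)$*;

(c) *regularity of $C$*;

(d) *convexity of $K(C)$.*

*Proof.* The upper bounds are in Proposition 2.4(d). Take $C$ and $e$ from Theorem 3.3. If the sentence is true, then $T(C)=K^\infty(C)=K(C)=L$, so all four answers are positive, with $y:=e$ in (a) and (b).

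If it is false, then $z$ and $e$ lie in $K(C)$ while $z+e$ does not. So $K(C)$ is not convex, $C$ is not regular, and $e\notin K^\infty(C)$. Since $T\subset K^\infty$, also $e\notin T(C)$.

Summing the squares of the equations shows that Theorems 4.1 and 4.2 also hold for the zero set of a single polynomial of degree four.

There is a dual result for optimality conditions. A vector $w$ is a *proximal normal* to $C$ at $x'\in C$ if

$$\exists\rho>0,\ \forall x''\in C,\ \rho\langle w,x''-x'\rangle\leq|x''-x'|^2.$$

Let $N_\delta$ be the set of proximal normals at points of $C\cap B(0,\delta)$. The *Mordukhovich normal cone* is $N(C):=\bigcap_\delta\operatorname{cl}N_\delta$. By [**7**, 6.27 and 6.28],

$$N(K(C))\subset N(C)\subset\operatorname{cl\,co}N(C)=T(C)^\circ. \tag{4.1}$$

If $0$ is a local maximizer of $\langle c,\cdot\rangle$ on $C$, then $c$ lies in $K(C)^\circ$, in $N(C)$ and in $T(C)^\circ$. These successively weaker conditions are Fréchet, Mordukhovich and Clarke stationarity.

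COROLLARY 4.3. *For rational $c$, deciding whether $c\in N(C)$ and deciding whether $c\in T(C)^\circ$ are $\exists\forall\mathbf R$-complete, both for quadratic varieties and for all sets given by descriptions. Deciding whether $c\in K(C)^\circ$ lies in $\forall\mathbf R$.*

*Proof.* The condition $w\in N_\delta$ has the pattern $\exists\forall$. Substituting $N_\delta$ for $K_\delta$ in the two formulas in the proof of Proposition 2.4(b) gives the first two upper bounds. The third holds because $c\in K(C)^\circ$ is equivalent to

$$H\varepsilon\,H\delta,\ \forall z\in K_\delta\cap B(0,1),\ \langle c,z\rangle\leq\varepsilon.$$

For hardness, take $C$ and $e$ from Theorem 3.3. If the sentence is true, then $T(C)^\circ=L^\perp$, which does not contain $e$. If it is false, then $e$ is a proximal normal to $K(C)$ at $tz$ for every $t>0$, so $e\in N(K(C))$. By (4.1), each of the conditions $e\in N(C)$ and $e\in T(C)^\circ$ is equivalent to the falsity of the sentence.

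**5. An impossibility theorem for compact sets.** By Lemma 2.3, the quantifiers over $\varepsilon$ and $\delta$ cost nothing on sets given by descriptions. On general sets they do matter, and the Borel hierarchy counts them.

Let $\mathscr C$ be the space of compact subsets of $\mathbf R^n$ containing $0$, with the Hausdorff metric, and put

$$\mathscr C(A,y):=\{C\in\mathscr C:y\in A(C)\}.$$

A definition consisting of quantifiers $\exists\forall\exists$ over countable sets, followed by an open condition on $C$, makes $\mathscr C(A,y)$ a $G_{\delta\sigma}$ set. Every $G_\delta$ set and every $F_\sigma$ set is of this type.

PROPOSITION 5.1. *For every $y$, the set $\mathscr C(K,y)$ is $G_\delta$, the set $\mathscr C(\operatorname{co}K,y)$ is $G_{\delta\sigma}$, and the set $\mathscr C(T,y)$ is $F_{\sigma\delta}$.*

*Proof.* All parameters below may be taken rational. For fixed $\varepsilon$ and $\lambda$, the condition in the definition of $K$ says that $C$ meets a certain open set, which is an open condition on $C$.

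Next, $y\in\operatorname{co}K(C)$ if and only if there is $R$ such that, for every $\delta$, some $z_1,\dots,z_n\in K_\delta\cap B(0,R)$ satisfy $|y-\sum z_i|<\delta$. For fixed $R$ and $\delta$, this condition is open.

Finally, $y\in T(C)$ if and only if for every $\varepsilon$ there is $\delta$ such that $\operatorname{dist}(x'+ty,C)\leq\varepsilon t$ for all $x'\in C\cap B(0,\delta)$ and $t\in(0,\delta)$. For fixed $\varepsilon$ and $\delta$, this condition is closed.

The proof of the next theorem builds on the classical fact that convergence of a sequence is not a $G_{\delta\sigma}$ condition (cf. [**4**, Section 23.A]). Convexity enters by making uncountably many sets of sequences pairwise disjoint.

THEOREM 5.2. *Let $n\geq3$. There is no tangent cone $A$ on $\mathscr C$ with all of the following properties*:

(1) *$A$ is convex.*

(2) $A\subset K$.

(3) *$A(C)=K(C)$ whenever $C$ is a one-dimensional $C^1$ manifold near $0$.*

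(4) *$\mathscr C(A,y)$ is a $G_{\delta\sigma}$ set for every $y$.*

*Proof.* Assume (1), (2) and (3), and put $y_c:=(1,c,c^2,0,\dots,0)$. We show that $\mathscr C(A,y_c)$ is $G_{\delta\sigma}$ for at most countably many $c\in(0,1)$.

Let $\Omega$ be the space of sequences $\alpha=(\alpha_0,\alpha_1,\dots)$ in $[0,1]$, with the product topology. For $\alpha\in\Omega$, define a $C^1$ function $\theta_\alpha:[0,\infty)\to[0,1]$ by

$$\theta_\alpha(j+r):=\alpha_j+(3r^2-2r^3)(\alpha_{j+1}-\alpha_j)\qquad(j=0,1,\dots;\ 0\leq r\leq1).$$

Put $\gamma_\alpha(0):=0$ and

$$\gamma_\alpha(t):=t\,y_{\theta_\alpha(-\log|t|)}\quad(0<|t|\leq1),\qquad C_\alpha:=\gamma_\alpha([-1,1]).$$

Since $|\gamma_\alpha(t)|\leq\sqrt3|t|$, the map $\alpha\mapsto C_\alpha$ is continuous from $\Omega$ to $\mathscr C$. It therefore suffices to show that

$$\Omega_c:=\{\alpha:y_c\in A(C_\alpha)\}$$

is $G_{\delta\sigma}$ for at most countably many $c\in(0,1)$.

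*The sets $\Omega_c$ are pairwise disjoint.* Every $C_\alpha$ lies in the closed cone $\Gamma:=\{ty_c:t\in\mathbf R,\ c\in[0,1]\}$, so $A(C_\alpha)\subset\Gamma$ by (2). If $c\neq c'$, the midpoint of $y_c$ and $y_{c'}$ is not in $\Gamma$. By (1), $A(C_\alpha)$ cannot contain both vectors.

*The set $\Omega_c$ contains $X_c:=\{\alpha\in\Omega:\alpha_j\to c\}$.* For $\alpha\in X_c$, we have $\theta_\alpha\to c$ and $\theta_\alpha'\to0$ at infinity, whence $\gamma_\alpha'(t)\to y_c$ as $t\to0$. The first coordinate of $\gamma_\alpha(t)$ is $t$. So $C_\alpha$ is a $C^1$ graph with tangent vector $y_c$ at $0$, and (3) applies.

Call $Z=\prod I_j$ a *box* if the $I_j\subset[0,1]$ are nondegenerate closed intervals with rational endpoints, all but finitely many of which are equal. There are countably many boxes, and by Baire's theorem two disjoint sets cannot both be comeagre in the same box. The following claim therefore finishes the proof.

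*If $c\in(0,1)$ and $\Omega_c$ is $G_{\delta\sigma}$, then $\Omega_c$ is comeagre in some box.* Write $\Omega_c$ as a countable union of $G_\delta$ sets. They cover $X_c$, which is complete in the supremum metric. Hence, for one of them, say $G$, the uniform closure of $G\cap X_c$ contains a ball

$$V:=\{\alpha\in X_c:\|\alpha-\beta\|_\infty<\rho\},\qquad\beta\in X_c.$$

Since $\beta_j\to c$, there is a box $Z=\prod I_j$ with $I_j\subset[\beta_j-\rho/2,\beta_j+\rho/2]$ for all $j$, whose repeated interval has $c$ in its interior.

Consider the sequences $\alpha$ with $\alpha_j\in\operatorname{int}I_j$ for all $j$ and $\alpha_j=c$ for large $j$. They are dense in $Z$ for the product topology. Each lies in $V$ and has a uniform neighborhood contained in $Z$, so each is a uniform limit of points of $G\cap Z$. Thus $G\cap Z$ is a dense $G_\delta$ subset of $Z$, as required.

Any three of the four conditions can be met:

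(a) $K$ satisfies (2), (3) and (4).

(b) $\operatorname{co}K$ satisfies (1), (3) and (4).

(c) $A(C):=\{0\}$ satisfies (1), (2) and (4).

(d) $T$ satisfies (1), (2) and (3).

By Proposition 5.1, example (d) also shows that $G_{\delta\sigma}$ cannot be replaced by $F_{\sigma\delta}$.

**6. Conclusions.** Table 6.1 lists the computational results. It adds a complexity column to [**13**, Table 6.1] for the twelve cones of the principal series that lie in $K$.

TABLE 6.1

*Complexity for sets given by descriptions*

| Cone or property | Complexity | Result |
|---|---|---|
| $Rk$, $RK$ | polynomial time | 2.4 |
| $k$, $K$, $\operatorname{cl\,co}K$ | $\exists\mathbf R$-complete | 2.4 |
| $Ik$, $IK$, $RT$, $RT^*$, $IT$, $IT^*$ | $\forall\mathbf R$-complete | 2.4 |
| $T$, $T^*$, $K^\infty$ | $\forall\exists\mathbf R$-complete | 4.2 |
| any convex $A$ with $T\subset A\subset K$ | $\forall\exists\mathbf R$-hard (conjunctive reductions) | 4.1 |
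| regularity; convexity of $K(C)$ | $\forall\exists\mathbf R$-complete | 4.2 |
| $N$, $T^\circ$ | $\exists\forall\mathbf R$-complete | 4.3 |

In both of the senses considered here, no convex tangent cone between $T$ and $K$ is simpler than $T$. We have not determined whether Theorem 5.2 holds in the plane, or whether condition (3) of Theorem 4.1 can be replaced by agreement with $K$ on convex sets and smooth manifolds.
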